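# Cutting-Plane Optimization with a Bounded Pool of Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods for distributed bilevel optimization replace the lower-level constraint by a polytope, and keep it small by deleting inactive cuts. The classical guarantees for this deletion require a strictly convex objective or a nondegeneracy condition. We analyze it for general convex problems in $d$ variables. With a linear objective and no permanent constraints, it yields the simplex method for semi-infinite programs, which includes the Remez exchange algorithm. We prove that this method converges without any nondegeneracy or Haar condition, and reaches accuracy $\epsilon$ within $(8/\epsilon)^d$ steps. The exponent $d$ is exact, and remains $\Theta(d)$ when the most violated constraint enters. With a permanent domain, the same deletion can converge to a wrong value, already in $\mathbb R^3$. We give two repairs that work for every convex objective under arbitrary delays. The first never holds more than $d+1$ cuts. The second holds $O(d^3)$ cuts per worker and, in fixed dimension, needs only polylogarithmically many iterations in $1/\epsilon$. No deletion rule that preserves the current solution can guarantee this rate with $d+1$ cuts.

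## 1 Introduction

A bilevel problem can be treated as a single-level problem in which the lower level is a constraint. In the ADBO algorithm of Jiao et al. (2023), this constraint is relaxed and assumed convex, which leads to

$$\min_{w\in X}\ F(w)\qquad\text{s.t.}\quad h(w)\le0. \tag{1}$$

Here $w\in\mathbb R^d$ collects the variables of both levels, and evaluating $h$ requires lower-level computation. Robust and semi-infinite programs have the same form with $h(w)=\max_y g(w,y)$, where $g$ is convex in $w$ and may be nonconvex in $y$.

ADBO approximates the constraint by a pool of linear cuts. It adds a cut when the iterate is infeasible and deletes cuts whose multipliers vanish. Its analysis does not cover the deletion. The monotone convergence theorem is proved for nested polytopes and does not identify the limit. The complexity theorem assumes a bound on the pool and freezes the pool after finitely many iterations.

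The gap is much older than ADBO. Topkis (1970) justified deletion under a strict curvature condition on the objective. Luenberger (1984) describes the variant for linear objectives and leaves its effect on speed as unknown. We therefore ask:

***How many cuts must be kept, and what does it cost to forget the others?***

We answer this for convex $F$, with the polyhedral problems solved exactly.

**Contributions.**

1. We prove that the semi-infinite simplex method converges without regularity assumptions on its bases, and we determine its worst-case exponent (Theorems 3 and 4).

2. We show that deleting inactive cuts can fail on (1), even after any fixed waiting period (Theorem 1). A small tolerance restores convergence with only $d+1$ cuts (Theorem 2).

3. We prove that memory governs the rate. With $d+1$ cuts, $\epsilon^{-\Omega(d)}$ iterations can be unavoidable (Theorem 4). With a pool polynomial in $d$ and independent of $\epsilon$, $O_d(\log^d(1/\epsilon))$ iterations suffice (Theorem 5).

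**Table 1.** Guarantees with one worker. Constants may depend on $d$.

| Deletion rule | Problem | Cuts held | Iterations |
|---|---|---|---|
| None (Kelley, 1960; see Lan, 2022) | convex | unbounded | $O(\epsilon^{-d})$ |
| Inactive cuts (Oustry & Cerulli, 2025) | strongly convex $F$ | $d+1$ | $O(1/\epsilon)$ |
| Inactive cuts (**Theorem 1**) | linear $F$, simplex $X$ | $\le d+1$ | may not converge |
| Inactive cuts (**Theorems 3, 4**) | linear $F$, $X=\mathbb R^d$ | $d+1$ | $\epsilon^{-\Theta(d)}$ |
| Tolerance (**Theorem 2**) | convex | $d+1$ | $\epsilon^{-O(d^4)}$ |
| Generational (**Theorem 5**) | convex | $O(d^3)$ | $O(\log^d(1/\epsilon))$ |

## 2 Related Work

**Cutting planes and deletion:** The method is due to Cheney & Goldstein (1959) and Kelley (1960). Its standard bound is a packing estimate of order $\epsilon^{-d}$ (Lan, 2022). The familiar slow example (Nesterov, 2004) chooses adversarially among tied minimizers, whereas we fix one tie-breaking order. Mehlhorn & Ziegelmann (2000) obtain a logarithmic bound for a Lagrangian dual with one multiplier.

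Topkis (1970), Zhou et al. (2018) and Oustry & Cerulli (2025) delete inactive cuts when the objective has curvature. Eaves & Zangwill (1971) permit deletion after sufficient progress, which does not bound the pool. Level methods (Kiwiel, 1995) and center methods (Vaidya, 1996) have bounded memory and much better dependence on $d$. They achieve this by querying points other than the minimizer of the relaxation.

**Exchange methods:** The simplex method for semi-infinite programs is surveyed by Hettich & Kortanek (1993). Its classical convergence proofs use the Haar condition or assumptions on the bases encountered. The closest earlier work is Laurent & Carasso (1978), who remove such conditions by modifying the algorithm to maintain a chain of subproblems of decreasing dimension. To our knowledge, Theorem 3 is the first rate for the unmodified lexicographic method without such conditions. Our lower bounds adapt the deformed products of Klee & Minty (1972) and Amenta & Ziegler (1999).

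**Asynchronous cutting planes:** Bürger et al. (2014) exchange small sets of active cuts over a network. They use minimum-norm solutions and argue through a strongly concave perturbation, without a rate. Jiao et al. (2023) and Jiao et al. (2024) use cut pools for bilevel and trilevel problems, and prove stationarity for the frozen approximation.

## 3 Cutting Planes with a Bounded Pool

### 3.1 Polyhedral Approximation

A *cut* is an affine function $\ell(w)=a^\top w+b$ with $\ell\le h$. We identify it with the linear form $(a,b)$ on $\mathbb R^{d+1}$ and write $\|\ell\|=\|(a,b)\|$. A point satisfies the cut if $\ell(w)\le0$. The cut is *slack* there if $\ell(w)<0$.

Write $w\prec w'$ if $(F(w),w_1,\dots,w_d)$ is lexicographically smaller than $(F(w'),w'_1,\dots,w'_d)$. For a finite pool $\mathcal P$, let $\operatorname{sol}(\mathcal P)$ be the $\prec$-least point of $X$ that satisfies all its cuts. A *basis* of $\mathcal P$ is a minimal subset with the same solution.

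### 3.2 Asynchronous Algorithm

There are $N$ workers, each able to evaluate $h$ and a subgradient. In a bilevel application, a worker stands for one running lower-level computation. A worker reads the current iterate $q$ and, after an arbitrary delay, returns

$$\ell(w)=h(q)+g^\top(w-q),\qquad g\in\partial h(q).$$

It reads again after the master has processed this answer.

> **Algorithm 1**
>
> **Initialization:** a pool $\mathcal P^1$ of at most $d$ cuts, all with index $0$, and $w^1=\operatorname{sol}(\mathcal P^1)$.
>
> **For** $t=1,2,\dots$
> 1. Receive an answer $(q,\ell)$. If $h(q)\le\epsilon$, return $q$. Otherwise, if $\ell(w^t)\le\epsilon$, ignore it and repeat this step.
> 2. Accept it as $\ell_t$, with index $t$. Compute $w^{t+1}=\operatorname{sol}(\mathcal P^t\cup\{\ell_t\})$ and a basis $\mathcal B^{t+1}$ of this set.
> 3. Choose $\mathcal P^{t+1}$ with $\mathcal B^{t+1}\subseteq\mathcal P^{t+1}\subseteq\mathcal P^t\cup\{\ell_t\}$.

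An answer computed at the current iterate is never ignored, so the master waits for no particular worker. We count accepted cuts as iterations.

### 3.3 Updating Cutting Planes

We consider three rules for Step 3.

**(a) Aging.** Delete a cut once it has been slack at $\kappa$ consecutive iterates. The case $\kappa=1$ is the classical deletion of inactive cuts, and is the exact-solve counterpart of the rule in ADBO.

**(b) Tolerance.** Keep exactly the cuts with $\ell(w^{t+1})\ge-\delta$, where $\delta=(\epsilon/6)^{d+2}$.

**(c) Generations.** For $k=1,\dots,d$, maintain a time stamp $s_k$, initially $0$, and a queue $\mathcal Q_k$, initially empty. The *level* of iteration $t$ is the largest $k$ such that at least $k$ cuts of $\mathcal B^{t+1}$ have index greater than $s_k$. For this $k$:

- append these cuts to $\mathcal Q_k$ as one group;
- retain only the last $K=2N(d+2)$ groups of $\mathcal Q_k$;
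- set $s_1=\dots=s_k=t$.

The new pool consists of $\mathcal B^{t+1}$ and all queued groups. This rule uses only the indices of the basic cuts, and does not depend on $\epsilon$.

### 3.4 The Exchange Method

Let $F(w)=c^\top w$ and $X=\mathbb R^d$. Let $\mathcal A$ be any family of affine constraints with $\|\ell\|\le1$ and a common feasible point, and put $h=\sup_{\ell\in\mathcal A}\ell$.

The *exchange method* starts from $d$ constraints whose solution exists. At step $t$ it adds a constraint $\ell_t$ violated at $w^t$, solves, and keeps only a basis. Solutions continue to exist, because every nonzero recession direction of the current feasible set is increasing for $\prec$. Every basis has exactly $d$ constraints with independent gradients, since otherwise its feasible set would contain a line.

This is the lexicographic dual simplex method. The *depth* of step $t$ is

$$\ell_t(w^t)\big/\sqrt{1+\|w^t\|^2}.$$

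## 4 Discussion

**Theorem 1 (Non-convergence).** *For every $\kappa\ge1$ there is an instance of (1) in dimension $d=\kappa+2$ on which Algorithm 1 fails with the aging rule, $N=1$ and $\mathcal P^1=\emptyset$. All iterates have $h(w^t)>1$, and $F(w^t)$ increases to a limit strictly below the optimal value. The objective is linear, $X$ is a simplex, $h$ is a maximum of $d$ convex quadratics, Slater's condition holds, and every subproblem has a unique minimizer.*

Thus monotone convergence of the approximate optimal values does not imply correctness. The proof is in Appendix B.

**Definition 1 ($\epsilon$-solution).** Let $F^*$ be the optimal value of (1), and let $0<\epsilon<1$. A point $w\in X$ is an $\epsilon$-solution if $F(w)\le F^*$ and $h(w)\le\epsilon$.

Every point returned by Algorithm 1 is an $\epsilon$-solution, since it minimizes $F$ over a relaxation.

**Assumption 1 (Convexity).** $X$ is compact and convex, $F$ is continuous and convex, $h$ is convex, and (1) is feasible.

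**Assumption 2 (Normalization).** $X$ lies in the unit ball, and all cuts used have $\|\ell\|\le1$.

For Lipschitz $h$, Assumption 2 is only a rescaling.

**Theorem 2 (Convergence with $d+1$ cuts).** *Under Assumptions 1 and 2, run Algorithm 1 with the tolerance rule and $\mathcal P^1=\emptyset$. For any $N$ and any delays, $|\mathcal P^t|\le d$ for all $t$, and the number of iterations is at most*

$$(24/\epsilon)^{d^2(d+1)(d+2)}.$$

A basis can have $d$ cuts, so no rule can guarantee a smaller pool. The proof is in Appendix C.

**Theorem 3 (Convergence of the exchange method).** *The exchange method makes fewer than $(8/\epsilon)^d$ consecutive steps of depth greater than $\epsilon$.*

*Suppose also that the optimal set is nonempty and bounded, and that $\ell_t(w^t)\ge\vartheta h(w^t)$ for a fixed $\vartheta>0$. Then either the method stops at an optimal point, or $c^\top w^t\to F^*$ and a subsequence of the iterates converges to an optimal point.*

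The bound does not depend on the number of constraints, the conditioning of the bases or the size of the iterates. The proof is in Appendix D.

For example, minimize $z$ subject to $\pm\big(f(s)-\sum_iw_i\varphi_i(s)\big)\le z$ for all $s$ in a compact set. The exchange method is then the one-point Remez algorithm with lexicographic ties. Its value converges to the best approximation error for every continuous $f$ and all linearly independent continuous $\varphi_i$. No Haar condition is needed.

**Theorem 4 (Lower bounds).**

*(a) For every $d$ and every even $m\ge2$, there is a linear program on which the exchange method can make at least $m^d$ consecutive steps of depth greater than $1/(9m\sqrt d)$.*

*(b) Let $d\ge4$, $n=\lfloor(d-1)/3\rfloor$, and let $m$ be a positive multiple of $6$. There is a linear program on which the exchange method, entering the unique most violated constraint at every step, makes at least $m^n$ consecutive steps of depth $\Omega_d(1/m)$.*

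*(c) For $d\ge4$, there are instances and initial pools satisfying Assumptions 1 and 2 on which Algorithm 1 with $N=1$ needs $\Omega_d(\epsilon^{-\lfloor(d-1)/3\rfloor})$ iterations under every rule with $|\mathcal P^t|\le d$.*

The proof is in Appendix E.

**Theorem 5 (Iteration complexity with a polynomial pool).** *Under Assumptions 1 and 2, run Algorithm 1 with the generational rule. For any delays,*

$$|\mathcal P^t|\le d+Nd(d+1)(d+2),$$

*and the number of iterations is at most*

$$(2d)^{O(d^3)}\big(N\log_2(2/\epsilon)\big)^d.$$

*The iteration bound remains valid if additional cuts are retained.*

The proof is in Appendix F. Theorems 3–5 answer the question about speed. In fixed dimension $d\ge4$, dropping all nonbinding constraints changes the worst case from polynomial to exponential in $\log(1/\epsilon)$. Retaining $O(d^3)$ suitable cuts avoids this loss.

**Scope.** The theorems concern exact solves of the polyhedral problems, so they do not analyze the gradient descent–ascent steps of ADBO. Convexity of $F$ cannot be removed from Theorems 2 and 5. Take $F=-\|w\|^2$ on the unit ball and $h$ proportional to $\|w\|-1/2$. A global minimizer of the relaxation is $\epsilon$-feasible only if the pool removes a whole sphere of radius $1/2+O(\epsilon)$. Each cut removes a cap of angular radius $O(\sqrt\epsilon)$, so $\Omega_d(\epsilon^{-(d-1)/2})$ cuts must be held at once.

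## 5 Conclusion

Deleting inactive cuts is safe in the pure exchange method, where the worst case is $\epsilon^{-\Theta(d)}$ steps. It is unsafe once a domain is kept permanently. For every convex problem, $d+1$ cuts suffice for convergence, and a pool polynomial in $d$ suffices for a polylogarithmic iteration count. The smallest pool with the latter property remains open, as does the best exponent in Theorem 2.

## References

- N. Amenta and G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- M. Bürger, G. Notarstefano and F. Allgöwer. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans. Automatic Control*, 2014.
- E. Cheney and A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik*, 1959.
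- B. Eaves and W. Zangwill. Generalized cutting plane algorithms. *SIAM J. Control*, 1971.
- R. Hettich and K. Kortanek. Semi-infinite programming: theory, methods, and applications. *SIAM Review*, 1993.
- Y. Jiao, K. Yang, T. Wu, D. Song and C. Jian. Asynchronous distributed bilevel optimization. *ICLR*, 2023. arXiv:2212.10048.
- Y. Jiao, K. Yang, T. Wu, C. Jian and J. Huang. Provably convergent federated trilevel learning. *AAAI*, 2024. arXiv:2312.11835.
- J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.
- K. Kiwiel. Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. *Mathematical Programming*, 1995.
- V. Klee and G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
- G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 2022. arXiv:1912.07702.
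- P.-J. Laurent and C. Carasso. An algorithm of successive minimization in convex programming. *RAIRO Analyse numérique*, 1978.
- D. Luenberger. *Linear and Nonlinear Programming*, 2nd ed. Addison-Wesley, 1984.
- K. Mehlhorn and M. Ziegelmann. Resource constrained shortest paths. *ESA*, 2000.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optimization Letters*, 2025. arXiv:2307.14181.
- D. Topkis. Cutting-plane methods without nested constraint sets. *Operations Research*, 1970.
- P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
- S. Zhou, S. Gupta and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. *NeurIPS*, 2018. arXiv:1807.07531.

## A Preliminary Lemmas

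**Lemma 1.** *Let $\mathcal B$ be a basis with solution $\bar w$.*

*(i) $|\mathcal B|\le d$, and every cut of $\mathcal B$ vanishes at $\bar w$.*

*(ii) Given finitely many points of $X$ that precede $\bar w$, some nonnegative combination of the cuts of $\mathcal B$ is positive at all of them.*

*Proof.* If $x\prec y$, then every $z$ strictly between them has $z\prec y$. Indeed $F(z)\le F(y)$, and equality forces $F(x)=F(y)$, in which case the coordinates decide. Hence $Z=\{w\in X:w\prec\bar w\}$ is convex.

The halfspaces of $\mathcal B$ share the point $\bar w$ but have no common point in $Z$. By Helly's theorem, at most $d$ of them already exclude $Z$, so minimality gives $|\mathcal B|\le d$.

Suppose $\ell\in\mathcal B$ is slack at $\bar w$. By minimality, some $w'\prec\bar w$ satisfies the other cuts. Points between $w'$ and $\bar w$, close to $\bar w$, then satisfy $\mathcal B$ and precede $\bar w$. This is a contradiction.

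For (ii), the convex hull of the given points lies in $Z$, so $\max_{\ell\in\mathcal B}\ell$ is positive on it. The minimax theorem gives the combination. ∎

Since Step 3 retains a basis, $w^t=\operatorname{sol}(\mathcal P^t)$. It follows that $w^1\prec w^2\prec\cdots$ and $\ell_t\in\mathcal B^{t+1}$. A regenerated cut receives a new index, so

$$\ell_j\in\mathcal P^{t+1}\quad\Longrightarrow\quad \ell_j\in\mathcal P^r\ \text{ and }\ \ell_j(w^r)\le0\qquad(j<r\le t+1). \tag{2}$$

**Lemma 2.** *Let $M$ be an $n\times n$ matrix with $M_{ii}\ge\alpha>0$, $|M_{ij}|\le\beta$ for $j<i$, and $|M_{ij}|\le\delta$ for $j>i$. If $n\delta(1+\beta/\alpha)^{n-1}<\alpha$, then $M$ is nonsingular.*

*Proof.* Suppose $Mx=0$ and $\|x\|_\infty=1$. Then $\alpha|x_i|\le\beta\sum_{j<i}|x_j|+n\delta$. Induction gives $|x_i|\le(n\delta/\alpha)(1+\beta/\alpha)^{i-1}<1$ for all $i$, a contradiction. ∎

## B Proof of Theorem 1

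Take coordinate indices modulo $d=\kappa+2$. Let

$$X=\operatorname{conv}\{0,\tfrac32e_1,\tfrac75e_2,\dots,\tfrac75e_d\},\qquad F(w)=-\sum_jw_j,\qquad h=\max_ih_i,$$

$$h_i(w)=\sum_jw_j+w_i-1+\frac14\Big(w_i-1+\frac14\sum_{j\ne i,i+1}w_j\Big)^2.$$

Then $h(0)=-3/4$. A feasible point has $\sum_jw_j+w_i\le1$ for all $i$, so $F^*\ge-d/(d+1)$.

Put $\eta_1=1/2$ and $\eta_{t+1}=\eta_t/2+\eta_t^2/4$, so that $\eta_t/2<\eta_{t+1}\le5\eta_t/8$. We show by induction that $w^t=(1+\eta_t)e_t$. This holds for $t=1$.

At this point $h_t>1+2\eta_t$, while every other $h_i$ is at most $\eta_t+1/4$. The cut is therefore the linearization of $h_t$:

$$\Big(2+\frac{\eta_t}2\Big)w_t+w_{t+1}+\Big(1+\frac{\eta_t}8\Big)\sum_{j\ne t,t+1}w_j\le1+\eta_{t+1}.$$

Under this cut alone, the unique minimizer over $X$ is $(1+\eta_{t+1})e_{t+1}$. It remains to check the older cuts in the pool. For every $s$,

$$\eta_{s+1}-\eta_{s+2}\ge\tfrac38\eta_{s+1}>\tfrac3{16}\eta_s\ge\tfrac18\eta_s(1+\eta_{s+2}).$$

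Hence $(1+\eta_s/8)(1+\eta_r)<1+\eta_{s+1}$ for all $r\ge s+2$. So $\ell_s$ is slack at $(1+\eta_r)e_r$ for $r=s+2,\dots,s+d-1$. These are $\kappa$ consecutive iterates, after which $\ell_s$ is deleted. Thus every older cut still in the pool is satisfied, and the induction is complete.

We conclude that $h(w^t)>1$ for all $t$ and $F(w^t)\uparrow-1<F^*$. ∎

## C Proof of Theorem 2

By Lemma 1(i), the tolerance rule retains the basis.

**Size of the pool.** Suppose $\mathcal P^{t+1}$ contains cuts with indices $j_1<\dots<j_{d+1}$. Form the matrix whose rows are the affine functions $\ell_{j_1},\dots,\ell_{j_{d+1}},1$, evaluated at $w^{j_1},\dots,w^{j_{d+1}},w^{t+1}$. It has size $d+2$ and rank at most $d+1$.

Its diagonal entries exceed $\epsilon$, and all entries have absolute value at most $\sqrt2$. By (2) and the tolerance rule, the entries above the diagonal lie in $[-\delta,0]$. Since $(d+2)\delta(3/\epsilon)^{d+1}<\epsilon$, Lemma 2 gives a contradiction.

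**Number of iterations.** Call an interval $I$ of iterations a *$k$-stretch* if some $k$ fixed cuts belong to $\mathcal P^r$ for all $r\in I$. Let $T_k$ be the supremum of the lengths of $k$-stretches. We have just shown that $T_{d+1}=0$.

Put $\rho=\delta/(3d)$ and $\eta=\rho^d$, and fix a $k$-stretch $I$. Scanning $I$ in order, call $r$ *novel* if $w^r$ is farther than $\eta$ from all earlier novel iterates. By packing, there are at most $Q=(3/\eta)^d$ novel indices.

Let $t$ be novel, and let $t'$ be the next novel index, or the index just after $I$. We claim that $\{r:t<r<t'\}$ is a $(k+1)$-stretch.

Apply Lemma 1(ii) to $\mathcal B^{t+1}$ and the points $w^i$ with $i\in I$, $i\le t$. The $k$ fixed cuts are nonpositive at these points, so we may remove them from the combination. We obtain a function

$$A=\sum_{i=1}^{n}\lambda_i\ell_{(i)},\qquad 1=\lambda_1\ge\dots\ge\lambda_n>0,\quad n\le d,$$

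that is positive at all these points and uses none of the fixed cuts. Set $\lambda_{n+1}=0$, and let $g$ be the first index with $\lambda_{g+1}\le\rho\lambda_g$. Then $\lambda_g\ge\rho^{d-1}$.

We show by induction that $\ell_{(1)},\dots,\ell_{(g)}\in\mathcal P^r$ for $t<r<t'$. This holds for $r=t+1$. If these cuts belong to $\mathcal P^{r-1}$, they are nonpositive at $w^r$. Since $r$ is not novel and $A$ is $d$-Lipschitz, $A(w^r)\ge-d\eta$. The terms with $i>g$ contribute at most $\sqrt2d\rho\lambda_g$. For $i\le g$ it follows that

$$\ell_{(i)}(w^r)\ge-\frac{d\eta+\sqrt2d\rho\lambda_g}{\lambda_g}\ge-3d\rho=-\delta.$$

So these cuts are retained, which proves the claim.

Therefore $T_k\le Q(T_{k+1}+1)$, and $T_0\le(2Q)^{d+1}$. The stated bound follows from $1/\rho\le(12/\epsilon)^{d+2}$ and $2\cdot3^d\le2^{d(d+2)}$. ∎

## D Proof of Theorem 3

Consider runs of consecutive steps of depth greater than $\epsilon$, throughout which $d-n$ fixed constraints remain in the basis. Let $T_n$ be the supremum of their lengths. We prove by induction on $n$ that

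$$T_n+1\le(8/\epsilon)^n. \tag{3}$$

Every step changes the basis, so $T_0=0$. Let $n\ge1$, and number the points of such a run $w^1,\dots,w^{T+1}$.

**A bounded measure of progress.** Let $V\subseteq\mathbb R^{d+1}$ be the common kernel of the fixed constraints. It has dimension $n+1$ and contains the unit vectors $p^t=(w^t,1)/\|(w^t,1)\|$. Restrict all linear forms to $V$, with the induced Euclidean norm. We still have $\|\ell_t\|\le1$ and $\ell_t(p^t)>\epsilon$.

Let $\varphi$ be the first of the functions $c^\top w,w_1,\dots,w_d$ that is nonconstant on the affine subspace where the fixed constraints vanish. Then $\varphi(w^t)$ is nondecreasing. Let $g_t$ be the form corresponding to $w\mapsto\varphi(w^t)-\varphi(w)$, normalized to unit length on $V$.

Before normalization, these forms move monotonically along a line that misses the origin. Hence

$$g_t(p^t)=0,\qquad\sum_t\|g_{t+1}-g_t\|\le\pi. \tag{4}$$

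**Progress since a basic constraint entered.** Let $t>T_{n-1}+1$. None of the $n$ non-fixed constraints in the basis at $w^t$ can have stayed there since $w^1$. Let $s_1<\dots<s_n<t$ be the steps at which they last entered, and put

$$r_j=\operatorname{dist}\big(g_t,\ \operatorname{span}\{\ell_{s_1},\dots,\ell_{s_j}\}\big).$$

Then $r_0=1$. Also $r_n=0$, because these $n$ constraints span the forms on $V$ that vanish at $p^t$.

Let $j$ be the first index with $r_j<(\epsilon/4)^j$, and set $a=(\epsilon/4)^{j-1}$ and $s=s_j$. Write

$$g_t=u+\alpha\ell_s+e,\qquad u\in\operatorname{span}\{\ell_{s_1},\dots,\ell_{s_{j-1}}\},\qquad\|e\|=r_j.$$

Then $|\alpha|\ge r_{j-1}-r_j\ge3a/4$. The older constraints were in the basis at $w^s$, so $u(p^s)=0$. Using $g_s(p^s)=0$, we get

$$\|g_t-g_s\|\ge|g_t(p^s)|\ge\tfrac34a\epsilon-\tfrac14a\epsilon=2(\epsilon/4)^j.$$

On the other hand, $j$ additional constraints remain in the basis from $w^{s+1}$ to $w^t$. The induction hypothesis gives

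$$t-s\le T_{n-j}+1\le(8/\epsilon)^{n-j}\le\tfrac14(8/\epsilon)^n\|g_t-g_s\|. \tag{5}$$

**Summation.** Start from $t=T+1$ and repeatedly replace $t$ by $s$, until $t\le T_{n-1}+1$. Adding (5) and using (4),

$$T+1\le(8/\epsilon)^{n-1}+\frac\pi4(8/\epsilon)^n\le(8/\epsilon)^n.$$

This proves (3). The case $n=d$ is the first assertion.

**Convergence.** Every iterate has $c^\top w^t\le F^*$, so a feasible iterate is optimal. If the method never stops, the depth tends to zero along a subsequence. Pass to a further subsequence on which $p^t\to(v,\sigma)$, a unit vector with $\sigma\ge0$.

Since $\ell_t(w^t)\ge\vartheta h(w^t)$, every form in $\mathcal A$ is nonpositive at $(v,\sigma)$. Also $c^\top v\le\sigma F^*$. If $\sigma=0$, then $v$ is a nonzero recession direction of the optimal set, which is impossible. So $\sigma>0$, and the subsequence converges to the optimal point $v/\sigma$. Monotonicity gives $c^\top w^t\to F^*$. ∎

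## E Proof of Theorem 4

After replacing $w$ by $-w$, we may maximize the coordinates lexicographically. The first coordinate is the objective.

### E.1 Part (a)

Put $\eta=1/(2m)$, $\theta=\eta/4$, $b_j=1-j\eta$ and $w_{d+1}=0$. The constraints are

$$C(k,\sigma,j):\quad\sigma w_k\le b_j+(-1)^j\theta w_{k+1},\qquad1\le k\le d,\ \ \sigma=\pm1,\ \ 0\le j\le m.$$

The origin is feasible. Call a basis *regular* if it has one constraint $C(k,\sigma_k,j_k)$ for each $k$, with $\sigma_1=1$ and $\sigma_{k+1}=(-1)^{j_k}$. Substituting each inequality into the previous one shows that its vertex uniquely maximizes $w_1$. At this vertex, $1/2\le\sigma_kw_k\le3/2$ for all $k$.

Start from $(j_1,\dots,j_d)=(0,m,\dots,m)$. At a regular basis, let $k$ be the last index with $j_k<m$. Since $m$ is even, $\sigma_{k+2}=\dots=\sigma_d=1$. Enter $C(k,\sigma_k,j_k+1)$, which is violated by at least $\eta$. If $k=d$, it replaces its predecessor.

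If $k<d$, averaging the two constraints of index $k$ gives $\sigma_kw_k\le b_{j_k}-\eta/2$. Equality forces $\sigma_{k+1}w_{k+1}=-2$. The new maximizer attains these values and leaves $w_{k+2},\dots,w_d$ unchanged. The constraint of index $k+1$ is slack and leaves.

Next enter $C(k+1,-\sigma_{k+1},0)$, which is violated by at least $1/2$. The constraints now contain the regular basis

$$(j_1,\dots,j_{k-1},\ j_k+1,\ 0,\ m,\dots,m).$$

Its vertex strictly satisfies $C(k,\sigma_k,j_k)$, because $2\theta\cdot\frac32<\eta$. So it is the next basis.

Each of the $m$ increments of $j_k$ restarts $j_{k+1}$, which gives at least $m^d$ steps. All iterates lie in $[-2,2]^d$, and all constraints have norm at most $2$. After dividing the constraints by $2$, every depth is at least $\eta/(2\sqrt{1+4d})>1/(9m\sqrt d)$. ∎

### E.2 Part (b)

In part (a), the most violated constraint would skip to the end of a sweep. We prevent this by attaching to each coordinate a point that circles a triangle and selects the next constraint.

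**Variables.** There are heights $z_1,\dots,z_{n+1}$. Each block $k\le n$ also has a position $u=(u_0,u_1,u_2)$ with $u_0=1-u_1-u_2$. Subscripts of $u$, and of its unit vectors $e_i$, are taken modulo $3$.

The lexicographic order lists the heights first, and then the pairs $(u_1,u_2)$. Any remaining coordinates come last and are held at zero by constraints $w_i\le0$, which never leave the basis.

**Constraints.** Put

$$\eta=\frac1m,\qquad\gamma=\frac\eta2,\qquad\theta=\frac\eta{20},\qquad b_j=2+\theta+(m+1-j)\eta.$$

Let $a_0=\gamma$ and $a_j=1$ for $j\ge1$. In block $k\le n$, write $z=z_k$ and $y=z_{k+1}$. The block has three *walls* $u_i\ge0$ and, for each $\sigma=\pm1$, the constraints

$$C_j^\sigma:\ \ \sigma z\le b_j+(-1)^j\theta y-a_ju_j-\gamma u_{j+2}\quad(0\le j\le m),\qquad C_{m+1}^\sigma:\ \ \sigma z\le1.$$

Block $n+1$ has only the two constraints $\sigma z_{n+1}\le1$. Zero heights with all positions at $e_1$ are feasible.

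Define $q$ by $1/q=1+\eta/(1+\eta/2)$, so that $q^{m+1}\ge1/4$. Multiply the constraints by the following weights:

- $6\cdot200^k$ for $C_0^\sigma$ in block $k$;
- $q^j200^k$ for $C_j^\sigma$ in block $k$, when $j\ge1$;
- $200^{n+1}$ in block $n+1$;
- $200^{n+2}m$ for the walls.

**Regular bases.** A block is in *state* $j\le m$ with sign $\sigma$ if the basis contains $C_j^\sigma$, $u_j\ge0$ and $u_{j+2}\ge0$. It is *finished* if the basis contains $\sigma z\le1$ and, for $k\le n$, the walls $u_0\ge0$ and $u_2\ge0$.

A basis is *regular* if, for some $k\le n$, blocks $1,\dots,k$ are in states $j_1,\dots,j_k$, all later blocks are finished, and the signs satisfy

$$\sigma_1=1,\qquad\sigma_{i+1}=(-1)^{j_i}\ \ (i\le k),\qquad\sigma_i=1\ \ (i>k+1).$$

The vertex of a regular basis is its lexicographic maximizer. Indeed, maximizing $\sigma_iz_i$ in state $j$ forces $u=e_{j+1}$ and maximal $\sigma_{i+1}z_{i+1}$. In finished blocks the order then gives $\sigma_iz_i=1$ and $u=e_1$. At this vertex $1\le\sigma_iz_i<4$ for all $i$. No constraint of a finished block is violated, because $b_j>2+\theta$ for $j\le m$.

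At every point visited below, $|z_i|\le5$ and $|u_i|\le2$. A non-wall constraint of block $i$ thus has weighted violation at most $48\cdot200^i$. Hence a violation of at least $200^k/4$ in block $k$ exceeds all non-wall violations in earlier blocks.

**The entering constraint.** Take a regular basis with $k\ge1$, and write $j=j_k$ and $\sigma=\sigma_k$. Then $(-1)^jy=1$, $u=e_{j+1}$ and $\sigma z=b_j+\theta$. The walls, $C_0^\sigma$ and the constraints of sign $-\sigma$ are satisfied.

For $1\le r\le m+1$, the weighted violation of $C_r^\sigma$ is at most

$$200^kq^r\big(1+2\theta+(r-j)\eta\big),$$

with equality for $r=j+1$. By the choice of $q$, this expression strictly increases from $r$ to $r+1$ when $r\le j$, and strictly decreases otherwise. So $C_{j+1}^\sigma$ is the unique most violated constraint.

If $j=m$, it replaces $C_m^\sigma$ and the block is finished. Since $6\mid m$, the new basis is regular. If $j<m$, three steps occur.

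*Step 1.* Adding $\gamma$ times $C_{j+1}^\sigma$ to $C_j^\sigma$, both unweighted, gives

$$(1+\gamma)\sigma z\le\text{const}+(1-\gamma)\theta(-1)^jy-(a_j+\gamma^2-\gamma)u_j.$$

At the new maximizer both constraints are tight, $u_j=0$, and the later blocks are unchanged. Solving gives $(1+\gamma)u_{j+1}=-3\eta/5$. The wall $u_{j+2}\ge0$ is slack and leaves.

*Step 2.* The wall $u_{j+1}\ge0$ has weighted violation at least $200^{n+2}/2$, so it enters. The sum of $C_j^\sigma$ and $C_{j+1}^\sigma$ reads

$$2\sigma z\le\text{const}-a_ju_j-(1-\gamma)u_{j+1}.$$

The maximizer therefore has $u=e_{j+2}$ and both constraints tight, which gives $(-1)^{j+1}y=5$. The constraint $(-1)^jy\le1$ is slack and leaves. All other variables of later blocks are unchanged.

*Step 3.* Put $\sigma'=(-1)^{j+1}$. If $k=n$, the constraint $\sigma'y\le1$ enters. If $k<n$, then $C_0^{\sigma'}$ of block $k+1$ enters: its unweighted violation is at least $1$, while the others in that block are at most $4$.

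The constraints now contain a regular basis with block $k$ in state $j+1$ and, if $k<n$, block $k+1$ in state $0$. Its vertex has $\sigma'y<5$, so $C_j^\sigma$ is slack and leaves.

**Counting.** Start with block $1$ in state $0$ and all other blocks finished. Each block advances $m$ times before finishing, and each advance of a block $k<n$ restarts block $k+1$. This gives at least $m^n$ steps.

All weighted violations are at least $1$, the iterates have norm $O_d(1)$, and the weighted constraints have norm $O_d(m)$. Dividing all constraints by the largest norm gives depth $\Omega_d(1/m)$. ∎

### E.3 Part (c)

Let $h$ be the maximum of the constraints in part (b). Let $X$ be a ball of radius $O_d(1)$ that contains a feasible point and has all the iterates in its interior. Rescale to meet Assumption 2, and start from the same basis.

At each iterate, the subgradient cut is the unique most violated constraint. A basis at an interior point of $X$ has $d$ cuts, because the objective is linear. A rule with $|\mathcal P^t|\le d$ must therefore reproduce the run of part (b). Choose $m=\Theta_d(1/\epsilon)$ so that all violations exceed $\epsilon$. ∎

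## F Proof of Theorem 5

**Size of the pool.** The level is well defined because $\ell_t\in\mathcal B^{t+1}$. Put $s_{d+1}=0$. Before each update, $s_k$ is the last iteration of level at least $k$, or $0$ if there is none. Thus $s_1\ge\dots\ge s_{d+1}$.

At an iteration of level $k$, the basis has at least $k$ cuts with index above $s_k$, and at most $k$ with index above $s_{k+1}$. So the new group has exactly $k$ cuts, and contains every basic cut with index above $s_{k+1}$. The pool therefore has at most $d+Kd(d+1)/2$ cuts, as claimed.

**Iterations of one level.** Fix $k$. Let $s$ be $0$ or an iteration of level above $k$, and consider the subsequent iterations before the next one of level above $k$. Let $t_1<\dots<t_n$ be those of level $k$, with groups $J_1,\dots,J_n$, and put $t_0=s$. The indices of the cuts in $J_a$ lie in $(t_{a-1},t_a]$. We bound $n$.

At each iteration $r$ we have $h(w^r)\ge\ell_r(w^r)>\epsilon$. Define

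$$p^r=(w^r,1)/h(w^r).$$

Then $\|p^r\|\le\sqrt2/\epsilon$, and every cut satisfies $\ell(p^r)\le1$. Equality holds if the cut was computed at $w^r$.

Apply Lemma 1(ii) to $\mathcal B^{t_a+1}$ and the points $w^r$ with $s<r\le t_a$. By (2), cuts of index at most $s$ may be removed from the combination. This gives a nonnegative combination $A_a$ of the cuts of $J_a$. Scale its largest coefficient to $1$, and let $m_a$ be a cut with that coefficient. Then

$$0<A_a(p^r)\le d,\qquad|m_a(p^r)|\le d\qquad(s<r\le t_a). \tag{6}$$

**Novel iterations.** We use the determinant-doubling argument for barycentric spanners (Awerbuch & Kleinberg, 2004). Start with the standard frame of $\mathbb R^{d+1}$ and scan $r=s+1,s+2,\dots$. If a coordinate of $p^r$ in the current frame exceeds $2$ in absolute value, replace that frame vector by $p^r$ and begin a new *epoch*.

Each replacement more than doubles the absolute determinant. By Hadamard's inequality, there are at most $(d+1)\log_2(2/\epsilon)$ epochs.

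Within an epoch, all coordinate vectors lie in $[-2,2]^{d+1}$. Partition this cube into cells of side $\eta=(d+2)^{-(d+4)}$. Call $r$ *novel* if it is the first index of its epoch to visit its cell. The number of novel indices is at most

$$\Psi=(d+1)(4/\eta)^{d+1}\log_2(2/\epsilon).$$

**Claim.** *Every interval $(t_a,t_{a+K}]$ contains a novel index.*

Suppose not. The frame is then constant on this interval, and consists of standard vectors and points $p^i$ with $s<i\le t_a$. Moreover, each $p^r$ in the interval shares its cell with some $p^i$, $s<i\le t_a$.

Let $a<c\le a+K$. By (6) and Assumption 2, $|A_c|\le d$ on the frame vectors. Hence $A_c(p^r)\ge-d(d+1)\eta$ throughout the interval.

For $t_c<r\le t_{a+K}$, the group $J_c$ is still in $\mathcal P^r$, so all its cuts are nonpositive at $p^r$. Therefore

$$-d(d+1)\eta\le A_c(p^r)\le m_c(p^r)\le0\qquad(t_c<r\le t_{a+K}). \tag{7}$$

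One worker produced at least $2(d+2)$ of the cuts $m_{a+1},\dots,m_{a+K}$. Select the second, fourth, and so on, and call them $m_{c_1},\dots,m_{c_{d+2}}$. Put $c_0=a$, and let $w^{r_i}$ be the point at which $m_{c_i}$ was computed. The worker read this point after the skipped cut preceding $m_{c_i}$ had been accepted, and that acceptance came after $t_{c_{i-1}}$. Thus

$$t_{c_{i-1}}<r_i\le t_{c_i}.$$

The matrix $M_{ij}=m_{c_i}(p^{r_j})$ has size $d+2$, rank at most $d+1$, and unit diagonal. By (6), its entries below the diagonal have absolute value at most $d$. By (7), those above have absolute value at most $d(d+1)\eta$. Since $(d+2)\,d\,(d+1)^{d+2}\eta<1$, Lemma 2 gives a contradiction. This proves the claim.

**Counting.** The claim gives $n+1\le K(\Psi+1)$. For each $k$, let $n_k$ count the iterations of level $k$ since the last one of higher level. The vector $(n_d,\dots,n_1)$ increases lexicographically at every iteration. The number of iterations is therefore less than

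$$\big(K(\Psi+1)\big)^d=(2d)^{O(d^3)}\big(N\log_2(2/\epsilon)\big)^d.$$

This count used only that the basis and the queued groups are retained, so it also holds when more cuts are kept. ∎
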